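# The Parallel Complexity of Any Fit Bin Packing

Claude

*Autonomous unpublished manuscript*

An Any Fit packing of a list opens a new bin only for an item that fits into no bin already in use. We ask whether some such packing, no matter which, can be found quickly in parallel. For item sizes in a fixed interval $[\alpha,\beta]$ with $\alpha>0$, we show that the problem is $\mathcal P$-hard if $\alpha<1/k<\beta$ for some integer $k\ge3$, and is in $\mathcal{NC}$ otherwise. In the first case it is even $\mathcal P$-hard to approximate the number of bins used within any constant factor below $1+1/k$. The problem is also $\mathcal P$-hard for non-increasing lists when arbitrarily small items are allowed. For items larger than $1/3$ the choice of rule matters: worst fit is in $\mathcal{NC}$, while last fit is complete for the comparator circuit class $\mathcal{CC}$. All hardness results hold for sizes given in unary.

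## 1. INTRODUCTION

Many of the classical heuristics for bin packing share one principle. They take the items in the order given, and open a new unit capacity bin only if the current item fits into none of the bins in use. Following Johnson (1974), we call a packing obtained in this way an *Any Fit packing* of the list. The heuristics differ in their choice among the bins with enough room. *First fit* (FF) takes the earliest of these bins, *last fit* (LF) the latest, *best fit* (BF) the fullest, and *worst fit* (WF) the emptiest. The unused space in a bin is its *gap*, and the number of bins is the *length* of the packing.

Anderson, Mayr, and Warmuth (1989) proved that first fit on non-increasing lists (FFD) is $\mathcal P$-complete, even with sizes in unary. They noted that the same is true of some other heuristics, such as best fit decreasing. They also showed that FFD is in $\mathcal{NC}$ when all sizes exceed a fixed $\varepsilon>0$. This gave them an $\mathcal{NC}$ algorithm with asymptotic performance ratio $11/9$, and they concluded that the difficulty of FFD lies in the small items.

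Their hardness theorem concerns a particular way of choosing the bin, and such a theorem need not say much about the underlying search problem. The lexicographically first maximal independent set is $\mathcal P$-complete (Cook, 1985), yet some maximal independent set can be found in $\mathcal{NC}$ (Karp and Wigderson, 1985). We therefore ask the corresponding question for bin packing. Suppose that a parallel algorithm sees the whole list and may make every choice as it likes. For which lists can it find an Any Fit packing?

We say that Any Fit packing is *$\mathcal P$-hard within factor $\rho\ge1$* for a class of lists if a log space algorithm maps each instance of a $\mathcal P$-complete problem to a list $L$ in the class and an integer $b$ such that:

1. for a positive instance, every Any Fit packing of $L$ has length at most $b$;
2. for a negative instance, every Any Fit packing of $L$ has length greater than $\rho b$.

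For $\rho=1$ we simply say *$\mathcal P$-hard*. Such a reduction shows that every polynomial time Any Fit rule is $\mathcal P$-complete. Unless $\mathcal P=\mathcal{NC}$, it also rules out an $\mathcal{NC}$ algorithm that finds some Any Fit packing, or that estimates the length of one within factor $\rho$. Sizes are rational numbers, given as pairs of integers.

Our first result is that Any Fit packing is $\mathcal P$-hard for non-increasing lists. This extends the theorem of Anderson *et al.* to all rules at once. Our main result concerns large items in arbitrary order, where the situation is quite different from that of FFD. For each $k\ge3$, Any Fit packing is $\mathcal P$-hard within every constant factor below $1+1/k$, even if all sizes are as close to $1/k$ as we please. For every interval of sizes that has no such point $1/k$ in its interior, we show that worst fit is in $\mathcal{NC}$. In particular, if $\mathcal P\ne\mathcal{NC}$, lists with items of size at least $\alpha$ can be given an Any Fit packing in $\mathcal{NC}$ exactly when $\alpha\ge1/3$. In the final section we consider the other rules above this threshold.

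From Anderson *et al.* we borrow the idea of transmitting a truth value as a gap that later absorbs an item, and, in Section 2, the use of different item sizes for **true** and **false**. Their construction relies on first fit to visit a prepared sequence of bins in order. Our gates have to work without any control over the choice of bin.

## 2. $\mathcal P$-HARDNESS PROOF FOR SORTED LISTS

In this section we use long groups of equal items, on which all Any Fit rules have the same effect.

LEMMA 2.1. *Suppose that the bins in use have gaps $g_1,\dots,g_m$, and that the next $N$ items all have size $s$, where $N\ge R=\sum_i\lfloor g_i/s\rfloor$. Then in every Any Fit packing the $i$th bin receives $\lfloor g_i/s\rfloor$ of these items, and the other $N-R$ go into new bins. If those $N-R$ items fit together, they all go into the same bin.*

*Proof.* Each item placed into an old bin lowers $\sum_i\lfloor g_i/s\rfloor$ by exactly one, and no bin can be opened while this sum is positive. A second new bin cannot be opened while the first has room. ∎

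THEOREM 1. *Any Fit packing is $\mathcal P$-hard for non-increasing lists, even if the sizes are given in unary.*

*Proof.* We reduce from the monotone circuit value problem (Goldschlager, 1977). We may assume that the circuit is given in topological order and has the following kinds of nodes.

- A *gate* is an AND or an OR with two input wires, or a constant with none. It has exactly one output wire.
- A *splitter* has one input wire and copies its value to at most two output wires, which lead to gates.
- The *sink* is the last node. It receives the wire of the output gate. Every other gate feeds a splitter.

Larger fan-out is obtained by a chain of splitters, separated by OR gates whose other input is false. We use integer sizes and bins of capacity $C$, and divide by $C$ at the end.

Each node is given a *top size* $T$. A gate owns the sizes $T,T-4$, a splitter owns $T,T-2,T-10$, and the sink owns only $T=9$. The top size of each node after the first is 8 less than the last size of the preceding node. This determines a sequence

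$$s_1>s_2>\dots>s_q>s_{q+1}=9.$$

All $s_h$ are odd, and each difference $d_h=s_h-s_{h+1}$ is 2, 4, or 8. Hence consecutive sizes are relatively prime.

We associate the output wire of a gate with its first size, and the output wires of a splitter with its first and second sizes. If $s_h$ is associated with a wire, let $T'$ be the top size of the node that the wire enters, and define $r_h$ by Table I. For all other $h\le q$, let $r_h=0$.

TABLE I. Gaps That Represent the Wires

| Source of the wire | $d_h$ | $r_h$ | $r_h+cd_h$ for $c=0,1,\dots$ true inputs |
|---|---|---|---|
| AND | 4 | $T'-8$ | $T'-8,\ T'-4,\ T'$ |
| OR | 4 | $T'-4$ | $T'-4,\ T',\ T'+4$ |
| constant **true** | 4 | $T'$ | $T'$ |
| constant **false** | 4 | $T'-4$ | $T'-4$ |
| splitter, first output | 2 | $T'-2$ | $T'-2,\ T'$ |
| splitter, second output | 8 | $T'-4$ | $T'-4,\ T'+4$ |

Let $C=2s_1^2$. For $h\le q$, choose integers $a_h,b_h$ with

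$$a_hs_h+b_hs_{h+1}=C-r_h,\qquad 3\le a_h\le s_{h+1}+2. \tag{1}$$

They exist because $s_h$ is invertible modulo $s_{h+1}$. Since $a_h\le s_1$ and $0\le r_h<s_1$, we have $b_h\ge0$. Put $b_0=0$. If $s_h$ is the last size of its node, let $p_h$ be the number of input wires of that node; otherwise let $p_h=0$. The list consists of $q+1$ groups, the $h$th having $N_h$ items of size $s_h$, where

$$N_h=a_h+b_{h-1}+p_h\quad(h\le q),\qquad N_{q+1}=b_q+1.$$

All these numbers are polynomially bounded and can be computed in logarithmic space.

For the analysis, define $c_h$ for $h\le q$ as follows. If $s_h$ is the last size of its node, $c_h=0$. Otherwise $c_h$ is the number of true inputs of that node. Put $c_0=0$. We claim that, in every Any Fit packing and for each $h\le q$, the $h$th group satisfies the hypothesis of Lemma 2.1, opens exactly one bin $B_h$, and puts $a_h-c_h$ items into it.

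We first follow the bin $B_h$ for as long as Lemma 2.1 applies to the subsequent groups. By (1), its gap after group $h$ is

$$C-(a_h-c_h)s_h=(b_h+c_h)s_{h+1}+g_h,\qquad\text{where } g_h=r_h+c_hd_h .$$

If $s_h$ is not associated with a wire, then $0\le g_h\le8$. If it is, then $s_{h+1}$ belongs to the same node, and $0\le g_h\le T'+4<s_{h+1}$. In either case $B_h$ takes $b_h+c_h$ items of group $h+1$ and is left with gap $g_h$. In the first case it takes nothing more. In the second case, Table I shows the following.

- If the wire is true, $g_h\in\{T',T'+4\}$, and $B_h$ takes one item of size $T'$.
- If the wire is false and enters a gate, $g_h\in\{T'-2,T'-4\}$, and $B_h$ takes one item of size $T'-4$.
- If the wire is false and enters a splitter, $g_h\in\{T'-4,T'-8\}$, and $B_h$ takes one item of size $T'-10$.
- If the wire is false and enters the sink, $B_h$ takes no item.

The gap that then remains is at most 6, which is too small for any item. Thus a true wire absorbs one item of the first size of the node it enters. A false wire into a gate or splitter absorbs one item of the last size of that node.

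We now prove the claim by induction on $h$. By the description just given, the bins $B_1,\dots,B_{h-2}$ have room for exactly $p_h+c_h-c_{h-1}$ items of size $s_h$. Indeed, this expression is the number of true inputs at the first size of a node, zero at the middle size of a splitter, and the number of false inputs at the last size. The bin $B_{h-1}$, if $h>1$, has room for $b_{h-1}+c_{h-1}$ items. Hence $R=b_{h-1}+p_h+c_h$, and $N_h-R=a_h-c_h\ge1$. These remaining items fit into one bin by (1), so Lemma 2.1 gives the claim.

Since $c_q=0$, the bins $B_1,\dots,B_q$ have room for $b_q+1$ items of the last group if the circuit is true, and for $b_q$ if it is false. Every Any Fit packing therefore has length $q$ in the first case and $q+1$ in the second. ∎

The items in this construction become arbitrarily small as the circuit grows. For sorted lists this cannot be avoided unless $\mathcal P=\mathcal{NC}$, because FFD is in $\mathcal{NC}$ for large items.

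## 3. $\mathcal P$-HARDNESS PROOF FOR LARGE ITEMS

If the list need not be sorted, three items per bin are enough to simulate a circuit. Moreover, the output of the circuit can be made to change the length of the packing by a constant factor.

THEOREM 2. *Fix an integer $k\ge3$ and numbers $\delta>0$ and $1\le\rho<1+1/k$. Any Fit packing is $\mathcal P$-hard within factor $\rho$ for lists with all sizes in $(1/k-\delta,\,1/k+\delta)$, even if the sizes are given in unary.*

*Proof.* We reduce from the circuit value problem (Ladner, 1975) in the following form. The gates are numbered $1,\dots,n$, each is the NOR of at most two earlier gates, and gate $n$ is the output. A gate without inputs is true. The list will consist of one *segment* for each gate, followed by a *tail*.

Let $\ell\ge n$ be the total number of items in the segments; it will depend only on $k$ and the circuit. Fix an integer $\lambda\ge1$ with $(1+1/k)\lambda>\rho(\lambda+1)$, and put

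$$m=\lambda\ell,\qquad H=km.$$

We describe an item by an integer *offset* $x\in[-m,H]$. Its size is $1/k+x/(DH)$, where $D$ is a fixed integer greater than both $1/\delta$ and $k(k+1)$. All sizes are then in the required interval. Any $k-1$ items fit together, no $k+1$ items do, and $k$ items fit together if and only if their offsets have sum at most zero.

The *key* of a bin with $k-1$ items is the negative of the sum of their offsets. Such a bin accepts exactly the items whose offset is at most its key. If one of its items has offset $H$, its key is at most $-H+(k-2)m=-2m$, and it accepts nothing. We call these bins, and the bins with $k$ items, *dead*. A bin with $k-1$ items and key $-j$, where $1\le j\le n$, is a *message for gate $j$*. We shall maintain the following invariant in every Any Fit packing.

> At the start of segment $i$, there is one message for gate $j$ for each wire from a true gate $h<i$ to a gate $j\ge i$. All other bins are dead.

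All items in segment $i$ will have offset at least $-i$, so messages for later gates accept none of them. Within this segment, an item of offset $-i$ is called a *probe* and is denoted by $p$. For $1\le r\le k-1$, we say that the packing is in *state $r$* if, apart from dead bins and messages for later gates, there is exactly one bin, and it contains just $r$ probes. In *state* 0 there are only dead bins and messages for later gates.

Using exponents for repetition, define the sequence

$$S(z)=z,\ H^{k-2},\ p^{k-2}.$$

We use it with $z=H$ and with $z=(k-2)i+j$ for $i<j\le n$. In both cases $(k-1)i<z\le H$.

LEMMA 3.1. *A probe changes state $r$ to $r+1 \bmod k$. The sequence $S(z)$ changes the state as follows:*

$$0\mapsto k-2,\qquad r\mapsto r-1\quad(1\le r\le k-2),\qquad k-1\mapsto k-3 .$$

*If it starts in state $k-2$ and $z=(k-2)i+j$, it creates one message for gate $j$. Otherwise it creates no message.*

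*Proof.* The assertion about a probe holds because $k$ probes fit together. For $S(z)$ there are three cases. In each of them, every item fits into at most one bin in use.

In state 0, the first $k-1$ items form a dead bin, and the probes lead to state $k-2$.

In state $k-1$, the bin of probes has key $(k-1)i$ and accepts neither $z$ nor $H$. The first $k-1$ items again form a dead bin, and the probes lead to state $(k-1)+(k-2)\equiv k-3\pmod k$.

In state $r$ with $1\le r\le k-2$, the first $k-1-r$ items join the bin of probes. If $r<k-2$, one of them has offset $H$, and the bin is dead. If $r=k-2$, the bin receives only $z$ and has key $(k-2)i-z$. It is then dead if $z=H$, and a message for gate $j$ if $z=(k-2)i+j$. The next $r$ items all have offset $H$ and go into a new bin. This bin takes $k-1-r$ probes and is dead. The remaining $r-1$ probes give state $r-1$. ∎

For $i<n$, segment $i$ consists of the parts shown in Table II. Segment $n$ consists of the first two parts only. The table also gives the state after each part when gate $i$ has $c$ true inputs.

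TABLE II. The Segment for Gate $i$

| Part | Items | $c=0$ | $c=1$ | $c=2$ |
|---|---|---|---|---|
| Read | $p^k$ | $0$ | $k-1$ | $k-2$ |
| Evaluate | $S(H)$ | $k-2$ | $k-3$ | $k-3$ |
| Send, once for each wire to a gate $j$ | $S((k-2)i+j),\ S(H)^{k-2}$ | $k-2$ | $k-3$ | $k-3$ |
| Reset | $p,\ S(H),\ p^3$ | $0$ | $0$ | $0$ |

We verify the rows in order. At the start of the segment, the only bins that accept a probe are the $c$ messages for gate $i$. The first $c$ probes must fill these, in some order, and the other $k-c$ give the first row. The second row follows from Lemma 3.1. The state is now $k-2$ if the gate is true and $k-3$ if it is false.

On the states $0,\dots,k-2$, each $S(z)$ subtracts one modulo $k-1$. A send part consists of $k-1$ such sequences, so it restores the state. Only its first sequence can create a message, and it does so exactly when the gate is true. In the reset part, the first probe leads to state $k-1$ or $k-2$. The sequence $S(H)$ takes both to $k-3$, and three more probes give state 0. This proves the invariant.

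After segment $n$, all bins are dead except for a bin of $k-2$ probes if the circuit is true, or of $k-3$ probes if it is false. (For $k=3$ the latter bin is absent.) The tail consists of one item of offset $H$, then the $m$ *blocks*

$$t,\ 0^{k-3},\ m-t\qquad(t=1,\dots,m),$$

and finally $m$ items of offset $-m$. Note that no item of a block fits into a bin with a negative key.

If the circuit is true, the item $H$ makes the bin of probes dead. Each block then forms a bin with key $-m$, and these $m$ bins absorb the last $m$ items. The length is at most $b=\ell+m$.

If the circuit is false, the bin that receives the item $H$ has only $k-2$ items. It takes the first item of the first block and is dead. The bins are now shifted against the blocks. For $t=1,\dots,m-1$, a bin is formed from the offsets $0^{k-3},\,m-t,\,t+1$. Its key is $-m-1$, so it accepts nothing. We thus have $m$ bins that contain none of the last $m$ items, and those items occupy at least $m/k$ other bins. The length is at least

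$$(1+1/k)\lambda\ell>\rho(\lambda+1)\ell=\rho b .$$

All offsets are polynomially bounded, and the list can be written out in logarithmic space. ∎

For $k=3$, the theorem shows that no $\mathcal{NC}$ algorithm estimates the length of the first fit or best fit packing within a constant factor below $4/3$, unless $\mathcal P=\mathcal{NC}$. Since $11/9<4/3$, the optimal length can asymptotically be estimated more accurately in parallel than the length produced by these heuristics.

The reduction leaves the packing a few harmless choices, such as the order in which two messages are filled. Unless $\mathcal P=\mathcal{NC}$, some choices must remain. To see this, suppose that sizes are unary and that no item ever fits into two bins in use. A bin opened by item $j$ then takes every later item that fits, so its final contents $K(j)$ can be computed from $j$ in logarithmic space. Let $x_j$ be 1 if item $j$ opens a bin, and 0 otherwise. For every item $t$,

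$$x_t+\sum_{j<t,\ t\in K(j)}x_j=1 .$$

This triangular linear system can be solved in $\mathcal{NC}$ (Csanky, 1976).

## 4. PARALLEL WORST FIT FOR THE REMAINING SIZES

We now show that Theorem 2 accounts for all the hard intervals. We use worst fit, breaking ties in favor of the bin that has had its present gap for the longest time.

The algorithm is described as a *deterministic auxiliary pushdown automaton*. This is a deterministic Turing machine with logarithmic work space and, in addition, an unbounded stack. Dymond and Ruzzo (2000) showed that every language accepted by such a machine in polynomial time can be recognized in logarithmic time by a CREW (concurrent read, exclusive write) PRAM with polynomially many processors.

Worst fit calls for a priority queue rather than a stack. However, a stack suffices if the order of the insertions is known in advance, even when the times of the deletions are not.

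LEMMA 4.1. *Let $\kappa$ be a permutation of $\{1,\dots,n\}$ that is computable from the input in logarithmic space. A deterministic auxiliary pushdown automaton can maintain an initially empty set $Q$ under the operations insert, find maximum, and delete maximum, each in polynomial time, provided that the $j$th element inserted is $\kappa(j)$.*

*Proof.* After $t$ insertions, the stack holds records $(e_r,\theta_r,\mu_r)$, $r=0,\dots,s$, from bottom to top. The bottom record is $(0,0,0)$. We maintain three conditions.

1. We have $e_0<e_1<\dots<e_s=t$ and $\theta_0\le\theta_1\le\dots\le\theta_s\le n+1$.
2. For $e_{r-1}<j\le e_r$, the element $\kappa(j)$ is in $Q$ if and only if $\kappa(j)<\theta_r$.
3. The number $\mu_r$ is the largest element of $Q$ among $\kappa(1),\dots,\kappa(e_r)$, or 0 if there is none.

The maximum of $Q$ can be read from the top record. The other operations are as follows.

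```
procedure insert;
    (e, θ, μ) := top record;
    push (e + 1, n + 1, max{μ, κ(e + 1)})
end.

procedure delete_max;   co Q is not empty oc
    (t, θ, x) := top record;   co x is the maximum oc
    while the second entry of the top record exceeds x do pop od;
    (e, θ, μ) := top record;
    push (t, x, max({μ} ∪ {κ(j) : e < j ≤ t and κ(j) < x}))
end.
```

Insertion clearly preserves the conditions. In a deletion, the record whose range contains the index of $x$ has $\theta_r>x$, and so do all records above it. These records are all popped. The records that remain are unaffected by the removal of $x$, and they have $\theta_r\le x$.

Now let $j$ be in the range of a popped record. If $\kappa(j)<x$, then $\kappa(j)<\theta_r$, so $\kappa(j)$ is in $Q$. If $\kappa(j)\ge x$, then it is not in $Q$ after the deletion, since $x$ was the maximum. Hence the new record satisfies all three conditions. Its last entry is found by a scan that uses logarithmic space. ∎

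THEOREM 3. *Consider lists with all sizes in $[1/3,1]$, or with all sizes in $[1/(k+1),1/k]$ for a fixed integer $k\ge3$. The worst fit packing of such a list can be computed on a CREW-PRAM in time logarithmic in the input length, with polynomially many processors. The sizes may be given in binary.*

*Proof.* Put $k=2$ in the first case, so that in both cases all sizes are at least $\sigma=1/(k+1)$. Call an item *small* if its size is at most $1/k$, and *large* otherwise. Large items occur only for $k=2$. A bin with at least $k$ items has gap at most $\sigma$. Hence each bin that can still accept an item is of one of three kinds.

- A *working* bin has fewer than $k$ items, all small. Its gap is at least $1/k$.
- A *waiting* bin has a single item, of size in $(1/2,2/3)$. Here $k=2$, and the gap is strictly between $\sigma$ and $1/k$.
- A *tight* bin has gap exactly $\sigma$.

Worst fit prefers the three kinds in this order. A working bin is opened by a small item and accepts every small item, so there is at most one at any time. A waiting or tight bin that receives an item can accept no more. We show how a deterministic auxiliary pushdown automaton keeps track of each kind while it reads the list.

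The indices of the items in the working bin are kept on the work tape.

A tight bin accepts exactly the items of size $\sigma$. By the tie-breaking rule, the $r$th bin to become tight is the $r$th tight bin to be filled. Thus two counters suffice, one for the tight bins created and one for those filled.

For the waiting bins, rank the items with sizes in $(1/2,2/3)$. A smaller item has higher rank, and among equal items the earlier one has higher rank. Ranks are computable in logarithmic space. We let $Q$ be the set of ranks of the items in waiting bins. The waiting bin preferred by worst fit corresponds to the maximum of $Q$, which is deleted when that bin receives an item.

To apply Lemma 4.1, we insert the rank of *every* ranked item when it arrives. Such an item fits into no waiting or tight bin. It therefore either opens a waiting bin or joins the working bin. In the latter case its rank must be removed again. We claim that this rank is then the maximum of $Q$, so that *delete_max* removes it.

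Let $s$ be the size of the single item in the working bin. Every waiting bin has gap less than $s$. For a bin opened before the working bin, this holds because the item of size $s$ did not fit into it. For a bin opened later, it holds because its item did not fit into the working bin. An item of size $u$ that joins the working bin has $1-u\ge s$. It is therefore smaller than every item in a waiting bin, which proves the claim.

The automaton can thus carry out each step of worst fit in polynomial time. The only arithmetic needed is the comparison of sums of a bounded number of input fractions, which takes logarithmic space.

Name each bin by the index of its first item. When item $t$ is packed, the automaton knows the name of its bin unless that bin is tight. If item $t$ fills the $r$th tight bin, the automaton restarts the simulation and runs it until the $r$th tight bin is created. That bin was the working bin or has just been opened, so its name is known.

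Hence the automaton can decide in polynomial time whether item $t$ goes into the bin named $j$. We apply the theorem of Dymond and Ruzzo to all pairs $(t,j)$ in parallel, and number the bins by a prefix sum. ∎

THEOREM 4. *Fix $0<\alpha\le\beta\le1$, and consider lists with all sizes in $[\alpha,\beta]$. If $\alpha<1/k<\beta$ for some integer $k\ge3$, then Any Fit packing is $\mathcal P$-hard. Otherwise an Any Fit packing can be found by an $\mathcal{NC}$ algorithm.*

*Proof.* The first assertion follows from Theorem 2. For the second, Theorem 3 applies directly if $\alpha\ge1/3$. If $\alpha<1/3$, choose $k\ge3$ with $1/(k+1)\le\alpha<1/k$. By assumption $\beta\le1/k$, and Theorem 3 applies again. ∎

## 5. OTHER RULES FOR ITEMS LARGER THAN 1/3

When all sizes exceed $1/3$, a bin holds at most two items, and the usual rules compute greedy matchings. This leads to the class $\mathcal{CC}$ of Mayr and Subramanian (1992).

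A *comparator* is a gate that maps $(x,y)$ to $(x\wedge y,\,x\vee y)$. In a comparator circuit, each input of a gate is a constant or an output of an earlier gate, and each output is used at most once. The class $\mathcal{CC}$ consists of the problems that are log space reducible to evaluating a designated unused output of such a circuit. Allowing negations on the wires does not change the class, and it is conjectured that $\mathcal{CC}$ and $\mathcal{NC}$ are incomparable (see Cook, Filmus, and Lê, 2014).

THEOREM 5. *For lists with all sizes greater than $1/3$, deciding whether two given items share a bin is in $\mathcal{CC}$ for first fit, best fit (with ties going to the earliest bin), and last fit. For last fit it is $\mathcal{CC}$-complete, even if the sizes are given in unary.*

*Proof.* Membership follows by the usual simulation of greedy matching. Let the sizes be $u_1,\dots,u_n$. We use one wire $w_j$ for each item, initially true, which says that item $j$ has no partner yet. For $t=1,\dots,n$, we go through the indices $j<t$ with $u_j+u_t\le1$ in the order preferred by the rule. This is increasing $j$ for FF, decreasing $j$ for LF, and decreasing $u_j$, then increasing $j$, for BF. For each such $j$ we perform the step

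$$(w_j,w_t):=(w_j\wedge\neg w_t,\ \neg(w_j\vee\neg w_t)).$$

It takes one comparator and two negations. It makes both wires false if both were true, and otherwise changes nothing. Items $j$ and $t$ share a bin if and only if this step occurs and $w_j\wedge w_t$ holds just before it.

For hardness, take a comparator circuit with gates $1,\dots,n$. Give the AND output of gate $i$ the number $2i-1$, and its OR output the number $2i$. If output $p$ feeds gate $j$, let $f(p)=2j$. Give the unused outputs distinct values $f(p)$ in $\{2n+1,\dots,4n\}$. For $1\le p\le 4n$, let

$$g_p=\frac12-\frac{p}{6(4n+1)}\in\left(\frac13,\frac12\right).$$

The list has three parts.

1. First come items of sizes $1-g_1,\dots,1-g_{4n}$. They open bins with decreasing gaps $g_1,\dots,g_{4n}$, which we call *cells*.
2. Next comes one item of size $g_{2j}$ for each constant true input of each gate $j$.
3. Last come the triples $g_p,\ g_p,\ g_{f(p)}$ for $p=1,\dots,2n$.

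Call a bin *full* if it has two items. A *token* is an item of the second part, or the third item of a triple if it arrives when all bins other than cells are full. Last fit puts a token of size $g_q$ into the last cell among $1,\dots,q$ that is not full, if there is one.

We show by induction on $p$ that triple $p$ produces a token if and only if output $p$ is true, and that afterwards cells $1,\dots,p$ and all bins other than cells are full.

At most two tokens of size $g_{2j}$ are produced, and they arrive before triple $2j-1$. The first fills cell $2j$, and the second fills cell $2j-1$. The token of an unused output fills its own cell. So no token reaches the cells of another gate or output. By the induction hypothesis, cell $p$ is therefore full at the start of triple $p$ if and only if output $p$ is true. At that time no other bin can accept an item of size $g_p$.

If cell $p$ is full, the first two items of the triple fill a new bin, and the third is a token. If it is not full, the first item fills it, the second opens a new bin, and last fit puts the third into this new bin. This completes the induction.

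It follows that the designated output $p$ is true if and only if the third item of triple $p$ shares a bin with the item of size $1-g_{f(p)}$. The reduction takes logarithmic space. ∎

Thus, unless $\mathcal{CC}=\mathcal P$, the point $1/3$ is also the exact threshold for the $\mathcal P$-completeness of first fit and best fit. Two questions remain open. We do not know whether these two rules are in $\mathcal{NC}$ for items larger than $1/3$. We also do not know whether the polynomial processor bound in Theorem 3 can be reduced to give linear work, as Anderson *et al.* achieve for FFD on sorted lists of large items.
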